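# Exact KDE Mode Finding in Polynomial Time for Discrete Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Published worst-case algorithms for finding the mode of a high-dimensional kernel density estimate (KDE) are approximate and take quasi-polynomial time. Luo, Musco and Widdershoven (2023) asked whether any natural kernel allows polynomial time. We show that for discrete data, at any fixed bandwidth, an *exact* mode can be found in deterministic polynomial time for a large class of kernels.

For symmetric unimodal product kernels on $\mathbb Z^d$ we prove a dichotomy. Mode finding is polynomial if the kernel has a strict peak, and otherwise it is NP-hard to approximate within $n^{1-\epsilon}$. The algorithm also handles categorical data and rankings. For the Gaussian kernel $\theta^{\|x-m\|_2^2}$ on the hypercube, we prove that the $s$-th powers of the heights of all local modes sum to at most one, with the sharp exponent $s=1/\log_2\frac{2}{1+\theta}$. This gives running time $O(dn^{s+1})$, while any exponent below $s$ would yield an exponential speedup for CNF satisfiability. Finally, we show that Gaussian decay is the threshold for polynomial time among radial kernels on the hypercube, under a standard hypothesis.

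## 1. Introduction

Given centers $M=(m_1,\dots,m_n)$ in a domain $X$ and a kernel $K:X\times X\to[0,1]$ with $K(m,m)=1$, we want to maximize
$$\mathcal K_M(x)=\frac1n\sum_{i=1}^nK(x,m_i).$$
A maximizer is a *mode*, and $\mathcal K_M(x)$ is the *height* of $x$.

We study discrete domains: binary vectors, categorical records, integer vectors and rankings. KDEs on these domains are well established (Aitchison & Aitken, 1976; Wang & van Ryzin, 1981; Lebanon & Mao, 2008). The usual choice for vector data is a *product kernel* $K(x,m)=\prod_jk(x_j-m_j)$, such as the Gaussian. Throughout, the kernel and its bandwidth are fixed, while $n$ and the dimension $d$ are part of the input.

Even on $\{0,1\}^d$, it is not enough to check the centers. Take $K(x,m)=\theta^{\|x-m\|_2^2}$, and let the centers have disjoint supports of size $r$, where $\theta^r\approx n^{-1/2}$. The origin is then higher than every center by a factor $\Omega(\sqrt n)$. A mode does lie within Hamming distance $O(\log n)$ of some center, but searching that region takes time $d^{O(\log n)}$.

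### 1.1 Prior Work

Over $\mathbb R^d$, Lee et al. (2021) approximate the mode of a Gaussian KDE by projecting the centers to low dimension and lifting the solution with a mean-shift step. Luo et al. (2023) extend this to logistic, sigmoid, Cauchy and generalized Gaussian kernels. They obtain a $(1-\epsilon)$-approximation in time $2^{\tilde O(\log^3n/\epsilon^2)}$, plus the cost of projecting. They also note that the work of Shenmaier (2019) gives time $d\cdot2^{O(\log^2n)}$ for the Gaussian kernel at constant $\epsilon$, and they prove NP-hardness for the box kernel. They leave open whether any natural kernel admits a polynomial time algorithm.

Projection does not carry over to our setting. The lifted point leaves the domain, and $\ell_1$ has no Johnson–Lindenstrauss lemma (Brinkman & Charikar, 2005).

The closest discrete work we know concerns consensus strings (Marx, 2008; Ma & Sun, 2009). Marx uses the fact that a consensus string is a coordinatewise majority, together with an entropy bound of Friedgut and Kahn (1998), to enumerate candidates at average distance $\delta$. His running time contains a factor $\delta^{O(\delta)}$, which is $n^{O(\log\log n)}$ at the distance $\delta\approx\log n$ relevant here.

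We also start from a majority property. We combine it with prefix pruning, as in Goldreich and Levin (1989), and multiplicative weights, as in Littlestone and Warmuth (1994). The new ingredient is a weight update that preserves every mode and bounds the width of the search tree independently of $d$.

### 1.2 Our Results

Our first result classifies product kernels.

**Theorem 1.1.** *Let $k:\mathbb Z\to[0,1]$ be even, summable and non-increasing in $|t|$, with $k(0)=1$. Consider the kernel $\prod_jk(x_j-m_j)$ on $\mathbb Z^d$.*

*(a) If $k(1)<1$, an exact mode can be found deterministically in time $d\cdot n^{O(1)}$.*

*(b) If $k(1)=1$, then for every $\epsilon>0$ it is NP-hard to find a point whose height is within a factor $n^{1-\epsilon}$ of the maximum.*

Part (a) covers the Gaussian kernel and the product forms of the Laplace, logistic, sigmoid, Cauchy and Epanechnikov kernels. For the Laplace kernel $e^{-\|x-m\|_1/\sigma}$ with integer centers, the output is an exact mode over all of $\mathbb R^d$.

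The method also applies to other domains.

**Theorem 1.2.** *Fix $\theta\in(0,1)$. An exact mode for the kernel $\theta^{\operatorname{dist}(x,m)}$ can be found in deterministic polynomial time when $\operatorname{dist}$ is the Hamming distance over a fixed alphabet, or the Kendall tau distance between rankings of $d$ items.*

The second case is the Mallows kernel. Its limit as $\theta\to1$ is Kemeny rank aggregation, which is NP-hard (Bartholdi et al., 1989).

On the hypercube we obtain a sharp bound. Call $x$ a *local mode* if no single bit flip increases its height.

**Theorem 1.3.** *Let $K(x,m)=\theta^{\|x-m\|_2^2}$ on $\{0,1\}^d$, and let $s=1/\log_2\frac2{1+\theta}$. For every $d$ and $M$,*
$$\sum_{x\text{ a local mode}}\mathcal K_M(x)^s\le1, \tag{1}$$
*with equality when $M$ is a subcube. An exact mode can be found in time $O(dn^{s+1})$.*

For the kernel $e^{-\|x-m\|_2^2}$, the time is $O(dn^{2.83})$. Theorem 6.1 shows that no exponent below $s$ is possible unless CNF satisfiability can be solved exponentially faster than by exhaustive search. Under that hypothesis, the optimal exponent is determined to within one at every bandwidth.

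Lastly, we consider the radial kernels $\kappa(\|x-m\|_2^2)$ studied by Luo et al. Informally, $\kappa$ has *decay order* $\alpha$ if it behaves like $e^{-t^\alpha}$ (Definition 4.3). The Gaussian has order $1$, and the logistic and sigmoid kernels have order $1/2$.

**Theorem 1.4.** *For a radial kernel of decay order $\alpha$, an exact mode over $\{0,1\}^d$ can be found in time $d\cdot\exp(O(\log n+\log^{1/\alpha}n))$. This is polynomial for $\alpha\ge1$. For $\alpha<1$, the power $1/\alpha$ cannot be lowered under the randomized Satisfiability Hypothesis.*

We do not settle the complexity of Gaussian mode finding over the continuous domain $\mathbb R^d$.

**Paper Structure.** Section 2 fixes notation. Section 3 gives the search procedure, and Section 4 applies it to specific kernels. Section 5 treats the sharp exponent, and Section 6 gives lower bounds. Longer proofs are in Appendix A.

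## 2. Preliminaries

**Notation.** We allow weights $\pi_i>0$ summing to one, so that $\mathcal K_M(x)=\sum_i\pi_iK(x,m_i)$. Sections 4.2 and 6 use $\pi_i=1/n$. The heaviest center has height at least $1/n$, so every mode does too. If $\mathcal K_M(x)>0$, the *posterior* at $x$ is the probability vector
$$p_i=\pi_iK(x,m_i)/\mathcal K_M(x).$$
We write $x_{\le j}$ and $x_{<j}$ for prefixes of $x$.

Two vectors are *neighbors* if they differ in one coordinate. Two rankings are neighbors if one arises from the other by moving one item. A *local mode* is at least as high as each of its neighbors.

Upper bounds count arithmetic operations, powers and evaluations of the one-dimensional kernel at unit cost. Appendix A.1 discusses precision.

**Fact 2.1** (Jensen's inequality). *Let $p$ be a probability vector, and let $u\ge0$ be positive on the support of $p$. Then $\ln\sum_iu_i\ge\sum_{i:p_i>0}p_i\ln(u_i/p_i)$.*

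**Hardness Hypotheses.** The Exponential Time Hypothesis was refuted in 2026; see MIT Hardness Group (2026). We use the bounded-error randomized versions of two hypotheses that the refutation leaves open.

- The *Satisfiability Hypothesis* (Stearns & Hunt, 1990): there is no $\epsilon>0$ for which 3SAT formulas of size $\ell$ can be decided in time $2^{O(\ell^{1-\epsilon})}$.
- The *CNF hypothesis* (Cygan et al., 2016): there is no $\epsilon>0$ for which formulas with $N$ variables and $\ell$ clauses of unbounded width can be decided in time $2^{(1-\epsilon)N}\ell^{O(1)}$.

## 3. Reweighted Prefix Search

We view $X$ as the set of leaves of a tree of depth $d$. A node is a prefix $y$, and $A(y)$ is the finite set of symbols that may follow it. Let $q=\max_y|A(y)|$.

**Definition 3.1** (Factorization). Let $0<\gamma<1\le Z$. A *$(\gamma,Z)$-factorization* of the kernel is an expression
$$K(x,m_i)=\prod_{j=1}^dk_i(x_{\le j}),\qquad k_i(\cdot)\in[0,1],$$
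such that for every internal node $y$ and every $i$:

1. $\sum_{a\in A(y)}k_i(ya)\le Z$;
2. there is a symbol $b_i(y)\in A(y)$, the *vote* of center $i$, with $k_i(ya)\le\gamma$ for all $a\ne b_i(y)$.

A natural search multiplies the factors along each branch and stops when the total weight falls below $1/n$. This is too slow. Contradicting a nearly unanimous vote may cost only a factor $\gamma$, so $d^{\Omega(\log n)}$ prefixes can survive.

A mode, however, never contradicts a nearly unanimous vote of its own posterior. If it follows a small minority, that minority must carry substantial posterior mass. We can therefore shift weight to the minority in advance, and doing so lowers the total weight of the branch. The following definition captures what is needed.

**Definition 3.2** (Certificate). Let $0<\lambda<1$. A *$\lambda$-certificate* for $x\in X$ is a probability vector $p$, supported on centers with $K(x,m_i)>0$, such that
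$$p\{i:b_i(x_{<j})=b\}\le\lambda\qquad\text{for all }j\text{ and all }b\ne x_j.$$
Its *value* is
$$\operatorname{val}(x,p)=\exp\Big(\sum_{i:p_i>0}p_i\ln\frac{\pi_iK(x,m_i)}{p_i}\Big).$$

If $p$ is the posterior at $x$, then $\operatorname{val}(x,p)=\mathcal K_M(x)$. Certificates appear only in the analysis.

**Algorithm 1: Reweighted Prefix Search**

*Input:* a factorization, a threshold $\tau\in(0,1]$, a level $\lambda$, and a function $T(\cdot)\ge1$.

Each node $y$ has weights $w_i(y)$ with total $W(y)$. Set $w_i(\varnothing)=\pi_i$ and visit the root. To visit $y$:

1. If $y$ is a leaf, output it and return.
2. Let $b$ be a symbol whose voters have the largest total weight. Let $\eta$ be the fraction of $W(y)$ carried by centers that do not vote for $b$.
3. For each $a\in A(y)$, set
$$w_i(ya)=w_i(y)\,k_i(ya)\cdot\begin{cases}1&a=b,\\ T(\eta)^{\lambda-\mathbf 1[b_i(y)=b]}&a\ne b,\ \eta>0,\\ 0&a\ne b,\ \eta=0.\end{cases}$$
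4. Visit every child with $W(ya)\ge\tau$.

For the analysis, the same rule defines weights at unvisited nodes. All weights below a node of total weight zero are zero.

**Lemma 3.3.** *(a) Every $\lambda$-certificate $p$ for $x$ satisfies $W(x)\ge\operatorname{val}(x,p)$.*

*(b) Suppose that at every internal node*
$$\sum_{a\in A(y)}W(ya)^s\le W(y)^s. \tag{2}$$
*Then $\sum_{x\in X}W(x)^s\le1$. Moreover, Algorithm 1 outputs every leaf with $W(x)\ge\tau$, using $O(nqd\,\tau^{-s})$ operations and evaluations of factors and votes.*

It remains to choose $T$ so that (2) holds.

**Theorem 3.4.** *Given a $(\gamma,Z)$-factorization, let $\beta=1-\gamma$ and $\lambda=\gamma$. Let $T(\eta)=\beta/\eta$ for $\eta<\beta/e^2$, and $T(\eta)=1$ otherwise. Then (2) holds with*
$$s=s(\gamma,Z):=1+\frac2\beta\ln\frac{15Z}{\beta}.$$

Both statements are proved in Appendix A.1. The exponent depends on neither $n$ nor $d$.

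## 4. Recovering an Exact Mode

### 4.1 Product Kernels and Rankings

**Lemma 4.1.** *Suppose a $(\gamma,Z)$-factorization has the following exchange property. For all $x$, $j$ and $b\in A(x_{<j})\setminus\{x_j\}$, there is a neighbor $x'$ of $x$ such that*
$$K(x,m_i)\le\gamma K(x',m_i)\quad\text{whenever }b_i(x_{<j})=b.$$
*Then Algorithm 1, with the parameters of Theorem 3.4, outputs at most $\tau^{-s(\gamma,Z)}$ points. They include every local mode of height at least $\tau$.*

*Proof.* Let $x$ be such a local mode and let $p$ be its posterior. Then
$$p\{i:b_i(x_{<j})=b\}\le\gamma\,\frac{\mathcal K_M(x')}{\mathcal K_M(x)}\le\gamma.$$
So $p$ is a $\gamma$-certificate of value $\mathcal K_M(x)\ge\tau$. Apply Lemma 3.3. ∎

Taking $\tau=1/n$ and returning the highest listed point gives an exact mode.

**Corollary 4.2.** *Let $X=\prod_jA_j$ with $|A_j|\le q$, and let $K(x,m)=\prod_jh_j(x_j,m_j)$. Suppose $h_j(b,b)=1$, $0\le h_j(a,b)\le\gamma$ for $a\ne b$, and $\sum_ah_j(a,b)\le Z$. Then an exact mode can be found in time $O(qd\,n^{s(\gamma,Z)+1})$.*

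*Proof.* At coordinate $j$, center $i$ votes for $m_{ij}$. For the exchange property, obtain $x'$ by changing $x_j$ to $b$. ∎

*Proof of Theorem 1.1(a).* Choose $\gamma\in(0,1)$ with $k(1)\le\gamma$, and let $Z=\sum_tk(t)$. Put
$$A_j=\{a\in\mathbb Z:k(a-m_{ij})\ge1/n\text{ for some }i\}.$$
Then $|A_j|\le Zn^2$. The set $\prod_jA_j$ contains all centers and every point of height at least $1/n$. Apply Corollary 4.2. ∎

For the Laplace kernel with integer centers, $\mathcal K_M$ is convex in each coordinate between consecutive integers. Rounding one coordinate at a time, in the better direction, never lowers the height. Hence a mode over $\mathbb Z^d$ is also a mode over $\mathbb R^d$.

*Proof of Theorem 1.2.* For Hamming distance, use Corollary 4.2 with $\gamma=\theta$ and $Z=1+(q-1)\theta$.

For rankings, a prefix $y$ lists the top items and $A(y)$ is the set of unused items. Let $r_i(y,a)$ count the unused items that $m_i$ ranks above $a$. The Kendall tau distance from $x$ to $m_i$ is $\sum_jr_i(x_{<j},x_j)$. As $a$ varies, $r_i(y,a)$ takes each of the values $0,\dots,|A(y)|-1$ once. So $k_i(ya)=\theta^{r_i(y,a)}$ is a $(\theta,\frac1{1-\theta})$-factorization, in which each center votes for its top unused item.

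For the exchange property, move $b$ up to position $j$. This reverses at least one pair. If $m_i$ votes for $b$, every reversed pair now agrees with $m_i$, so $K(x,m_i)\le\theta K(x',m_i)$. Apply Lemma 4.1. ∎

### 4.2 Radial Kernels

Radial kernels other than the Gaussian need not factor. We search with an auxiliary product kernel and use a discrete version of the mean-shift weights as the certificate.

**Definition 4.3** (Decay order). A function $\kappa:\{0,1,\dots\}\to(0,1]$ has *decay order* $\alpha>0$ if $\kappa(0)=1$, $\kappa$ decreases strictly to zero, and
$$\kappa(t)-2\kappa(t+1)+\kappa(t+2)=\exp(-\Theta(t^\alpha))\quad\text{as }t\to\infty.$$

For smooth $\kappa$, the left side equals $\kappa''(t')$ for some $t'\in[t,t+2]$. Thus the generalized Gaussian $e^{-t^\alpha}$ has order $\alpha$. The logistic kernel $\operatorname{sech}^2(\sqrt t/2)$ and the sigmoid kernel $\operatorname{sech}\sqrt t$ have order $1/2$. Changing the bandwidth does not change the order.

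**Lemma 4.4.** *Let $\kappa$ have decay order $\alpha$. There is a constant $\gamma\in(0,1)$ such that every mode over $\{0,1\}^d$ has a $\gamma$-certificate, with respect to the auxiliary kernel $\gamma^{\|x-m\|_2^2}$, of value at least $\exp(-O(\log n+\log^{1/\alpha}n))$.*

The proof is in Appendix A.2. The auxiliary kernel has a $(\gamma,2)$-factorization, so Lemma 3.3 and Theorem 3.4 give the algorithm in Theorem 1.4.

The same device applies to the Consensus Patterns problem of Marx (2008). Given strings of total length $N$ over $q\ge2$ symbols, one seeks a pattern of prescribed length, and a substring of each string, minimizing the average Hamming distance. Suppose the optimum is at most $\delta$. Use all substrings of that length as centers, with the kernel $q^{-\operatorname{dist}}$, which has a $(\frac12,2)$-factorization. An optimal pattern is a coordinatewise plurality of its chosen substrings. The uniform distribution on them is therefore a $\frac12$-certificate, of value at least $q^{-\delta}/N$. This gives time $q^{O(\delta)}N^{O(1)}$, without the factor $\delta^{O(\delta)}$.

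## 5. The Sharp Exponent on the Hypercube

Let $K(x,m)=\theta^{\|x-m\|_2^2}$ on $\{0,1\}^d$, and put
$$\rho=\frac{1-\theta}{1+\theta},\qquad\lambda=\frac\theta{1+\theta}=\frac{1-\rho}2,\qquad s=\frac1{\log_2(1+\rho)}.$$
This is the exponent of Theorem 1.3, and $(\frac{1+\theta}2)^s=\frac12$. As in the proof of hypercontractivity (Bonami, 1970), the sharp constant comes from a two-point inequality.

**Lemma 5.1.** *For all $u\in[0,1]$,*
$$(1+\rho u)^s+\Big((1-u)^{\frac{1+\rho}2}(1+u)^{\frac{1-\rho}2}\Big)^s\le2.$$

The proof is in Appendix A.3.

*Proof of Theorem 1.3.* Let $x$ be a local mode with posterior $p$, and let $r=p\{i:m_{ij}\ne x_j\}$. Flipping bit $j$ multiplies the height by $\theta(1-r)+r/\theta$. This factor is at most one, so $r\le\lambda$. Hence $p$ is a $\lambda$-certificate of value $\mathcal K_M(x)$.

Run Algorithm 1 with this $\lambda$ and with $T(\eta)=(1-\eta)/\eta$. There are two symbols, so $\eta\le\frac12$ and $T(\eta)\ge1$. Write $\eta=(1-u)/2$. The majority child $yb$ and the minority child $ya$ satisfy
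$$\frac{W(yb)}{W(y)}=1-\eta+\theta\eta=\frac{1+\theta}2(1+\rho u),$$
$$\frac{W(ya)}{W(y)}=\eta T^\lambda+\theta(1-\eta)T^{\lambda-1}=\frac{1+\theta}2(1-u)^{1-\lambda}(1+u)^\lambda.$$
The final expression is also correct when $\eta=0$. Lemma 5.1 now gives (2). Lemma 3.3 yields (1) and, with $\tau=1/n$, the running time.

If $M$ consists of the $2^r$ points of an $r$-dimensional subcube, each of them is a local mode of height $(\frac{1+\theta}2)^r=2^{-r/s}$. So (1) holds with equality, and no smaller exponent is valid. ∎

Since the weights $\pi_i$ are arbitrary, (1) is also a statement about the noise operator $T_\rho$ on the uniform hypercube. For every $f\ge0$,
$$\big\|\mathbf 1_{\{\text{local maxima of }T_\rho f\}}\cdot T_\rho f\big\|_s\le\|f\|_1.$$
Without the indicator, a point mass shows that no dimension-free bound from $L^1$ to $L^s$ is possible.

## 6. Hardness Results

We first show that a strict peak is necessary.

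*Proof of Theorem 1.1(b).* Let $r\ge1$ be the largest integer with $k(r)=1$. Given a graph $G$ on $n$ vertices, choose $R=O(\log n)$ with $k(r+1)^{R/2}\le1/n$. Create one center per vertex. For each edge $uv$, create $R$ coordinates in which $m_u$ equals $-(r+1)$, $m_v$ equals $r+1$, and all other centers equal $0$.

Let $I$ be an independent set. In the coordinates of $uv$, set $x$ to $-1$ if $u\in I$, to $1$ if $v\in I$, and to $0$ otherwise. Then $K(x,m_u)=1$ for all $u\in I$, so $n\mathcal K_M(x)\ge|I|$.

Conversely, take any $x$. In each coordinate of $uv$, it is at distance at least $r+1$ from $m_u$ or from $m_v$. So one of $K(x,m_u)$ and $K(x,m_v)$ is at most $1/n$. The set $\{u:K(x,m_u)>1/n\}$ is therefore independent, and it has size at least $n\mathcal K_M(x)-1$. Either it or a single vertex has size at least $n\mathcal K_M(x)/2$.

The claim follows because Independent Set is NP-hard to approximate within $n^{1-\epsilon}$ for every $\epsilon>0$ (Zuckerman, 2007). ∎

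Next, the exponent of Theorem 1.3 is a barrier for all algorithms.

**Theorem 6.1.** *Fix a rational $\theta\in(0,1)$, let $s=1/\log_2\frac2{1+\theta}$, and let $c\ge1$. Suppose a randomized algorithm finds an exact mode for $\theta^{\|x-m\|_2^2}$ on $\{0,1\}^d$ in time $n^c\operatorname{poly}(d)$. Then, for every $\delta>0$, CNF formulas with $N$ variables and $\ell$ clauses can be decided with bounded error in time $2^{(c/s+\delta)N}\ell^{O(1)}$. In particular, the CNF hypothesis implies $c\ge s$.*

For bandwidth $\sigma$ we have $\theta=e^{-1/\sigma^2}$, and $s\sim(2\ln2)\sigma^2$ as $\sigma\to\infty$. So the exponent must grow with the bandwidth.

Finally, slower decay than the Gaussian rules out polynomial time.

**Theorem 6.2.** *Let $\kappa$ have decay order $\alpha<1$, and let $\epsilon>0$. Under the randomized Satisfiability Hypothesis, an exact mode over $\{0,1\}^d$ cannot be found in time $\exp(O(\log^{1/\alpha-\epsilon}n))\operatorname{poly}(d)$. For the radial Cauchy kernel $\kappa(t)=1/(1+t)$, the problem is NP-hard under randomized reductions.*

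Both proofs, in Appendix A.4, sample the centers from a perturbation of the uniform distribution. Theorem 6.2 completes the proof of Theorem 1.4.

## A. Additional Proofs

### A.1 Proofs for Section 3

*Proof of Lemma 3.3.* (a) Let $t_{ij}$ be the last factor in Step 3 at the $j$-th edge of the path to $x$. Then
$$w_i(x)=\pi_iK(x,m_i)\prod_jt_{ij}.$$
We show by induction on $j$ that the weights stay positive on the support of $p$, and that $\sum_ip_i\ln t_{ij}\ge0$.

Consider the node $y=x_{<j}$. If $x_j=b$, then $t_{ij}=1$. Otherwise the certificate gives $p\{i:b_i(y)=b\}\le\lambda<1$. Some center of positive weight therefore votes against $b$, so $\eta>0$ and $t_{ij}>0$. Moreover,
$$\sum_ip_i\ln t_{ij}=\big(\lambda-p\{i:b_i(y)=b\}\big)\ln T(\eta)\ge0.$$
Fact 2.1 now gives
$$\ln W(x)\ge\sum_{i:p_i>0}p_i\ln\frac{w_i(x)}{p_i}\ge\ln\operatorname{val}(x,p).$$

(b) By (2) and induction, $\sum_{|y|=j}W(y)^s\le1$ at every depth $j$. So at most $\tau^{-s}$ nodes are visited per depth, each at cost $O(nq)$. Inequality (2) also gives $W(ya)\le W(y)$. Hence all ancestors of a leaf with $W(x)\ge\tau$ are visited. ∎

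*Proof of Theorem 3.4.* Fix $y$ with $W(y)>0$, and let $g_a=W(ya)/W(y)$. Centers that vote against $b$ have $k_i(yb)\le\gamma$, so $g_b\le1-\beta\eta$. Since $\beta s\ge1$,
$$g_b^s\le e^{-\eta}\le1-\eta/2.$$
It suffices to prove $\sum_{a\ne b}g_a^s\le\eta/2$. This is immediate if $\eta=0$.

*Case 1: $\eta\ge\beta/e^2$.* Here $T=1$, so $\sum_ag_a\le Z$. A symbol $a\ne b$ receives at most half of the weighted vote, so $g_a\le1-\beta/2$. Using $2e^2<15$,
$$\sum_{a\ne b}g_a^s\le Ze^{-\beta(s-1)/2}=\frac\beta{15}\le\frac\eta2.$$

*Case 2: $0<\eta<\beta/e^2$.* For $a\ne b$, the weighted average of the last factor in Step 3 is
$$h=(1-\eta)\Big(\frac\eta\beta\Big)^\beta+\eta\Big(\frac\beta\eta\Big)^\gamma=\Big(\frac\eta\beta\Big)^\beta(1-\eta+\beta)\le\Big(\frac{e\eta}\beta\Big)^\beta.$$
Since $k_i\le1$, we have $g_a\le h$. Since $\sum_ak_i(ya)\le Z$, we have $\sum_{a\ne b}g_a\le Zh$. Now $e\eta/\beta<1/e$ and $e^{-\beta s}\le\beta/(15Z)$, so
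$$\sum_{a\ne b}g_a^s\le Z\Big(\frac{e\eta}\beta\Big)^{\beta s}\le Z\cdot\frac{e\eta}\beta\cdot e^{1-\beta s}\le\frac{e^2\eta}{15}\le\frac\eta2.\qquad∎$$

**Precision.** Lemma 3.3(a) remains true if weights are increased during the search, and our proofs of (2) apply to any weight vector. We may therefore round each surviving vector up to numbers of $O(\log(nd/\tau))$ bits, increasing its total by a factor of at most $1+1/(sd)$. A child is discarded only when its total is certainly below $\tau$. No required leaf is lost, and the bound on visited nodes grows by a constant factor.

So the list has polynomial bit complexity whenever $1/\tau$ is polynomial and the factors can be approximated efficiently. Only the final selection needs exact comparisons of heights. For the kernels of Theorems 1.2 and 1.3 with rational $\theta$, these are comparisons of rationals of polynomial length.

### A.2 Proofs for Section 4

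*Proof of Lemma 4.4.* Assume $n\ge2$, and let $\Delta(t)=\kappa(t)-\kappa(t+1)>0$. Summing tails in Definition 4.3 shows that $\Delta(t)$ and $\kappa(t)$ are both $\exp(-\Theta(t^\alpha))$. Also, $\Delta$ is eventually decreasing. So there is a constant $C$ with $\Delta(t)\le C\Delta(t-1)$ for all $t\ge1$. Put $\gamma=C/(1+C)$.

Let $x$ be a mode, let $t_i=\|x-m_i\|_2^2$, and let $p_i$ be proportional to $\Delta(t_i)$. Flipping bit $j$ does not increase the height, so
$$\sum_{i:m_{ij}\ne x_j}\Delta(t_i-1)\le\sum_{i:m_{ij}=x_j}\Delta(t_i).$$
Hence $p\{m_{ij}\ne x_j\}\le C\,p\{m_{ij}=x_j\}$, and $p$ is a $\gamma$-certificate.

Some center has $\kappa(t_i)\ge1/n$, and thus $t_i=O(\log^{1/\alpha}n)$. It follows that $\sum_i\Delta(t_i)\ge n^{-C_1}$ for a constant $C_1$. Choose $R=C_2\log^{1/\alpha}n$, with $C_2$ large enough that $t\Delta(t)\le n^{-C_1-1}$ for all $t>R$. Then $\sum_ip_it_i\le R+1$. Since $-\sum_ip_i\ln p_i\ge0$, the value of $p$ for the auxiliary kernel is at least $\gamma^{R+1}/n$. ∎

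### A.3 Proofs for Section 5

*Proof of Lemma 5.1.* Let $B(u)=(1-u)^{(1+\rho)/2}(1+u)^{(1-\rho)/2}$ and $\varphi(u)=(1+\rho u)^s+B(u)^s$. Then $\varphi$ is continuous on $[0,1]$, and $\varphi(0)=\varphi(1)=2$.

We have $(\ln B)'=-(\rho+u)/(1-u^2)$. So on $(0,1)$, the derivative $\varphi'$ has the same sign as
$$\psi(u)=\ln\big(\rho(1+\rho u)^{s-1}\big)-\ln\Big(B(u)^s\,\frac{\rho+u}{1-u^2}\Big).$$
Here $\psi(0)=0$ and
$$\psi'(u)=\frac{(s-1)\rho}{1+\rho u}+\frac{s\rho+(s-2)u}{1-u^2}-\frac1{\rho+u}.$$
Multiplying by the positive quantity $(1-u^2)(1+\rho u)(\rho+u)$ gives
$$Q(u)=\big(s\rho+(s-2)u\big)(1+\rho u)(\rho+u)+(1-u^2)\big((s-1)\rho^2-1+(s-2)\rho u\big).$$
The cubic terms cancel, so $Q$ has degree at most two.

Since $\log_2(1+\rho)>\rho$, we have $s<1/\rho$. Therefore
$$Q(0)=(2s-1)\rho^2-1<-(1-\rho)^2<0.$$
Since $z/\log_2z$ is strictly decreasing on $(1,2]$, we have $s(1+\rho)>2$. Therefore
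$$Q(1)=\big(s(1+\rho)-2\big)(1+\rho)^2>0.$$

Thus $Q$ changes sign exactly once on $(0,1)$, from negative to positive. So $\psi$ first decreases from zero and then increases. Consequently $\varphi'$ is initially negative and changes sign at most once. The maximum of $\varphi$ is therefore attained at an endpoint, where it equals $2$. ∎

### A.4 Proofs for Section 6

In both proofs we write bits as $\pm1$, and $\operatorname{dist}$ denotes Hamming distance. We may assume that $N$ is large.

*Proof of Theorem 6.1.*

**Reducing the width.** Fix a small $\epsilon>0$ and let $w=\lceil\epsilon N\rceil$. We use the branching rule of Schuler (2005). While some clause has more than $w$ literals, choose $w$ of them. In one branch, replace the clause by the disjunction of these literals. In the other, set all $w$ literals to false.

A path takes the first branch at most $\ell$ times and the second at most $1/\epsilon$ times. We obtain $\ell^{O(1/\epsilon)}$ formulas, each with width at most $w$ and at most $\ell$ clauses. The input is satisfiable if and only if one of them is. We treat each as a formula on all $N$ variables.

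**Encoding a formula.** Let $\rho=\frac{1-\theta}{1+\theta}$ and $\mu=(\frac{1+\theta}2)^N=2^{-N/s}$. Then
$$\theta^{\operatorname{dist}(x,z)}=\mu\prod_{j=1}^N(1+\rho x_jz_j).$$
The indicator that $x$ falsifies a clause $C$ has the form $\prod_{j\in C}\frac{1+\sigma_jx_j}2$, with signs $\sigma_j$ depending on $C$. Define
$$g_C(z)=\prod_{j\in C}\frac{1+\sigma_jz_j/\rho}2,\qquad\zeta=\frac{\rho^w}{2\ell},\qquad D(z)=1-\zeta\sum_Cg_C(z).$$
Since $|g_C|\le\rho^{-w}$, we have $\frac12\le D\le\frac32$. For uniform $z$, expanding coordinate by coordinate gives
$$\mathbb E_z\big[D(z)\,\theta^{\operatorname{dist}(x,z)}\big]=\mu\big(1-\zeta U(x)\big),$$
where $U(x)$ counts the clauses falsified by $x$.

**Sampling the centers.** Draw $L=\lceil100N/(\zeta^2\mu)\rceil$ independent uniform points, and keep each point $z$ with probability $D(z)/2$. Let $S(x)$ be the sum of $\theta^{\operatorname{dist}(x,z)}$ over the kept points. This is a sum of independent $[0,1]$-valued variables, with mean $\frac{L\mu}2(1-\zeta U(x))$ and variance at most $L\mu/2$. Bernstein's inequality gives
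$$\Pr\big[|S(x)-\mathbb ES(x)|\ge\zeta L\mu/5\big]\le2e^{-\zeta^2L\mu/50}\le2e^{-2N}.$$
With probability $1-o(1)$, no $x$ has such a deviation. Means belonging to different values of $U$ differ by at least $\zeta L\mu/2$. So every mode of the kept points minimizes $U$.

**Running time.** The instance has $n\le L=O(N\ell^2\rho^{-2w}2^{N/s})$ centers. We compute a mode for each formula and test whether it is a satisfying assignment. The error is one-sided, so constantly many repetitions suffice. The total time is
$$2^{cN/s}\,\rho^{-2cw}\,(N\ell)^{O(1)},$$
which is within the claimed bound when $\epsilon$ is small enough. ∎

*Proof of Theorem 6.2.* The standard reduction through Not-All-Equal 3SAT turns a 3SAT formula of size $\ell$ into a Max-Cut instance on a multigraph with $N=O(\ell)$ vertices and $|E|=O(N)$ edges. Let
$$D(z)=1-\frac1{|E|}\sum_{uv\in E}z_uz_v\in[0,2].$$
For uniform $z$, the quantity $\mathbb E\,\kappa(\operatorname{dist}(x,z))$ does not depend on $x$. For $u\ne v$,
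$$\mathbb E\big[z_uz_v\,\kappa(\operatorname{dist}(x,z))\big]=\nu\,x_ux_v,\qquad\nu=\tfrac14\,\mathbb E\big[\kappa(B)-2\kappa(B+1)+\kappa(B+2)\big],$$
where $B\sim\operatorname{Bin}(N-2,\frac12)$.

Once $B$ exceeds a constant, the second difference is at least $\exp(-O(N^\alpha))$. The remaining values of $B$ have total probability $2^{-N}N^{O(1)}$. Since $\alpha<1$, it follows that $\nu\ge\exp(-O(N^\alpha))$.

Draw $L\ge9N|E|^2/\nu^2$ uniform points, keeping each with probability $D(z)/2$. The unnormalized KDE $S$ of the kept points satisfies
$$\mathbb ES(x)=\text{const}+\frac{L\nu}{|E|}\operatorname{cut}(x).$$
By Hoeffding's inequality, $S(x)$ deviates from its mean by $L\nu/(3|E|)$ or more with probability at most $2e^{-2N}$. So with probability $1-o(1)$, every mode is a maximum cut.

We can take $L=\exp(O(N^\alpha))$. Decrease $\epsilon$ if necessary so that $1/\alpha-\epsilon\ge1$. The supposed algorithm then decides the formula in time $\exp(O(\ell^{1-\alpha\epsilon}))$, contradicting the hypothesis.

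For the Cauchy kernel, the second difference is $2/((t+1)(t+2)(t+3))$. Hence $\nu=\Omega(N^{-3})$, and the same reduction runs in polynomial time. ∎
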